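# Optimal Regret for Decentralized Multi-Player Multi-Armed Walking Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-player bandits with walking arms, $N$ networked players choose among $K$ arms, each player can reach only a changing subset of them, and colliding players earn nothing. The known decentralized guarantee is logarithmic in the horizon $T$, but it involves squared inverse gaps, requires reward estimates to be exchanged in every round, and has no matching lower bound. This paper determines the optimal regret. We give a collision-free decentralized algorithm whose coefficient of $\log T$ is exactly optimal for Bernoulli rewards under worst-case motion of the arms. For $K\ge 2N$ and $T\ge NK$, we show that the minimax regret is $\Theta(\sqrt{NKT})$ when the motion is fixed in advance and $\Theta(\sqrt{NKT\log(K/N)})$ when it reacts to the players. These lower bounds hold even for a central controller. Finally, the exact constant can be attained with a number of reward messages that grows arbitrarily slowly, but in general not with a bounded number.

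## 1 Introduction

The multi-armed bandit (MAB) is the basic model of learning while acting: a decision maker repeatedly pulls an arm and sees only that arm's reward. Its optimal regret is known both for a fixed instance (Lai and Robbins 1985) and in the worst case (Audibert and Bubeck 2009). In the multi-player version (MPMAB), players who pull the same arm collide and lose the reward. When everyone can reach every arm, decentralized players can asymptotically match a central controller (Wang et al. 2020).

Full access fails when, for example, the arms are mobile users and the players are base stations. Xiong and Li (2023) therefore introduced *multi-player multi-armed walking bandits* (MPMAB-WA), where each player has a local arm set that changes over time. For means $\mu_1>\dots>\mu_K$, their main theorem gives a regret bound whose leading term is at least

$$6\mu_1\sum_{j<k}\frac{\log T}{(\mu_j-\mu_k)^2}.\tag{1}$$

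In this paper, we replace (1) by the exact answer. Let $\mathrm{kl}(p,q)$ be the relative entropy between Bernoulli distributions, and define

$$c_k=\sum_{j<k}\frac{\mu_j-\mu_{j+1}}{\mathrm{kl}(\mu_k,\mu_j)},\qquad C_r(\mu)=\text{the sum of the $K-r$ largest of }c_1,\dots,c_K.\tag{2}$$

If at least $r$ players can be given distinct arms in every round, our algorithm `WA-KL-UCB` has regret at most $(C_r(\mu)+o(1))\log T$. For Bernoulli rewards, no consistent policy can guarantee a smaller constant. The sum defining $c_k$ arises because a walk can make arm $k$ compete first with arm $1$, then with arm $2$, and so on. Each sample of $k$ is then bought at the highest possible price.

We also determine the minimax regret. It contains no $\log T$ factor, and it depends on whether the arms react to the players. Lastly, we determine how fast reward communication must grow with $T$ for (2) to be attained.

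## 2 Related Work

With full access, Boursier and Perchet (2019) obtained the centralized order of regret by signalling through collisions. Wang et al. (2020) obtained the exact constant with finite expected communication. Their algorithm delegates exploration to one leader, which is not possible when arms walk out of her reach. We know of no decentralized guarantee for walking arms better than (1). Uba and Yamaguchi (2026) allow changing availability, but their objective is a stable matching.

The closest centralized results concern sleeping bandits. For one pull per round, Kleinberg, Niculescu-Mizil, and Sharma (2010) identified the order $\sum_j\log T/(\mu_j-\mu_{j+1})$ up to constant factors. We borrow their decomposition over adjacent gaps and their use of phases in lower bounds. For $N$ pulls per round, the best gap-free upper bound we know is $O(\sqrt{NKT\log T})$ (Li, Liu, and Ji 2019; Abhishek et al. 2021), against a lower bound of $\Omega(\sqrt{NKT})$. Huang, Hu, and Pan (2026) review these results and prove $O(\sqrt{NKT}\log T)$ for a variant of Thompson sampling. Jin (2026) separates adaptive from oblivious action sets in linear bandits with general feature vectors. To our knowledge, the constant (2) and our tight minimax rates are new even for a central controller.

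Our algorithm uses several known ideas. Optimistic greedy selection on a fixed matroid is due to Kveton et al. (2014), and Talebi and Proutiere (2016) made it asymptotically optimal. Our index and its peeling analysis follow KL-UCB and its minimax variants (Lai 1987; Audibert and Bubeck 2009; Garivier and Cappé 2011; Ménard and Garivier 2017). Communicating only when an estimate drifts is standard in distributed monitoring. Yang et al. (2023) use it to obtain order-optimal regret with constant communication, under full access and without collisions.

## 3 Problem Formulation

There are $N$ players and $K$ arms, with $2\le N\le K$. We write $[j]=\{1,\dots,j\}$. Arm $k$ yields i.i.d. rewards in $[0,1]$ with unknown mean $\mu_k$, independently across arms. For the analysis only, we label the arms so that $\mu_1\ge\dots\ge\mu_K$. Put $\delta_j=\mu_j-\mu_{j+1}$ and $\Delta_{j,k}=\mu_j-\mu_k$. An instance is *generic* if its means are distinct and lie in $(0,1)$. The players are the vertices of a known connected graph of diameter $D$.

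**Walking Arms with Collisions.** In round $t$, player $i$ pulls an arm of $\mathcal S_i(t)\subseteq[K]$ or stays idle. She receives the arm's reward if she is alone on it, and otherwise observes only a collision. The sequence of profiles $(\mathcal S_i(t))_{i\le N}$ is the *walk*. It is *oblivious* if fixed in advance, and *adaptive* if it may depend on earlier rounds.

A set of arms is *matchable* if its arms can be assigned to distinct players who can reach them. Let $\rho_t(F)$ be the largest size of a matchable subset of $F$ in round $t$. For $1\le r\le N$, an *$r$-walk* satisfies $\rho_t([K])\ge r$ for all $t$.

Xiong and Li assume that the local sets cover $[K]$ and that only neighbors' sets intersect. We call such walks *admissible*. Our upper bounds do not need admissibility, and our lower bounds respect it.

**Networked Information Sharing.** As in Algorithm 1 of Xiong and Li (2023), all players know the current profile when a round starts. All other information travels in messages, one edge per round. Our communication bounds count these messages and exclude the cost of announcing profiles.

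**Policy.** In a decentralized policy, a player's actions and messages depend only on the profiles, her own observations, the messages she has received, and a possibly shared random seed. A centralized policy may pool all observations at once.

**Regret.** Let $A_t$ be the set of arms pulled by exactly one player. Let $A_t^*$ be a matchable set maximizing $\mu(A)=\sum_{k\in A}\mu_k$. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big(\mu(A^*_t)-\mu(A_t)\big).$$

We write $n_k(t)$ for the number of rounds $s\le t$ with $k\in A_s$.

**Remark 1.** Every admissible walk is a $1$-walk. On an $N$-walk our algorithm never idles, and $R(T)$ is exactly the regret of Xiong and Li.

## 4 The `WA-KL-UCB` Algorithm

### 4.1 Algorithm Overview

Players with different estimates may compute different matchings and collide. We therefore base every decision on a delayed, approximate table that all players can reconstruct exactly.

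The parameters are a number $\lambda\in(0,1]$ and a *schedule* of integers $1=m_0<m_1<\cdots$ with $m_\ell\ge4^\ell$. The defaults are $\lambda=1$ and $m_\ell=4^\ell$. The horizon is not needed. Define the tolerance

$$\tau(m)=2^{-\ell}/\sqrt N\qquad\text{for }m_\ell\le m<m_{\ell+1}.$$

**Information Sharing.** For each arm $k$, player $i$ keeps her number of pulls $n_{i,k}$, her empirical mean $\hat\mu_{i,k}$, and a *posted value* $v_{i,k}$, initially $0$. After pulling $k$, she updates the first two and sets $\tau=\tau(n_{i,k})$. If $|\hat\mu_{i,k}-v_{i,k}|>\tau$, she takes an integer $z$ nearest to $(\hat\mu_{i,k}-v_{i,k})/\tau$, adds $z\tau$ to $v_{i,k}$, and broadcasts $(i,z)$ along a fixed shortest-path tree. Hence, at the end of every round,

$$|\hat\mu_{i,k}-v_{i,k}|\le\tau(n_{i,k})\quad\text{whenever }n_{i,k}\ge1.\tag{3}$$

**Exploration.** In round $t$, take all counts and posted values as they were at the end of round $t-D$, and let $n=n_k(t-D)$. If $n=0$, which includes the case $t\le D$, set $q_k(t)=1$. Otherwise set

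$$\tilde\mu_k(t)=\min\Big\{1,\ \frac1n\sum_{i:\,n_{i,k}\ge1}n_{i,k}\big(v_{i,k}+\tau(n_{i,k})\big)\Big\},$$

$$q_k(t)=\max\big\{q\in[\tilde\mu_k(t),1]:\ n\,\mathrm{kl}(\tilde\mu_k(t),q)\le g(\lambda t/n)\big\},\tag{4}$$

where $g(u)=\log(1+u)+3\log(1+\log(1+u))$.

**Exploitation.** Each player computes a matching of maximum total index and plays her part of it.

> **Algorithm 1: `WA-KL-UCB` for player $i$ in round $t$**
> 1. Read the profile and compute $q_1(t),\dots,q_K(t)$ from (4).
> 2. Run `GreedyMatch`. Pull the arm assigned to $i$, or idle if there is none.
> 3. Update the local statistics, and broadcast if (3) is violated.
> 4. Forward the broadcasts of other players.

### 4.2 `GreedyMatch`

Start with the empty matching and scan the arms in decreasing order of index. For each arm, search for an augmenting path to an unmatched player. Augment if one exists, and otherwise discard the arm. An arm is thus kept exactly when the kept set remains matchable. All players use the same fixed rules for ties and for the order of search.

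**Remark 2.** The routine `Learn2Match` of Xiong and Li tests Hall's condition only for the whole kept set, which is not sufficient. With local sets $\{1,4\},\{1,5\},\{2,3\}$ and indices decreasing in the label, it accepts the unmatchable set $\{1,2,3\}$. Our proofs do not rely on any result of their paper.

## 5 Performance Analysis

We treat collisions, regret, lower bounds and communication in turn. The proofs are in the appendix.

### 5.1 Collision Mitigation

**Lemma 1.** *In every round, all players compute the same indices and the same matching. No collision ever occurs, and $|A_t|=\rho_t([K])$.*

### 5.2 Regret Analysis

**Theorem 1.** *The regret of `WA-KL-UCB` satisfies the following bounds.*

*(a) For any $\lambda$, any schedule and any generic instance, uniformly over adaptive $r$-walks,*
$$R(T)\le\big(C_r(\mu)+o(1)\big)\log T.$$

*(b) With default parameters and distinct means, for every adaptive walk and every $T$,*
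$$R(T)\le1536\sum_{j=1}^{K-1}\frac{1+\log(1+T\delta_j^2)}{\delta_j}+KD.$$

*(c) With default parameters, for every instance, every adaptive walk and every $T$,*
$$R(T)\le490\sqrt{NKT\log(eK/N)}+KD.$$

*(d) With the default schedule and $\lambda=N/K$, for every instance, every oblivious walk and every $T$,*
$$R(T)\le472\sqrt{NKT}+KD.$$

**Remark 3.** Pinsker's inequality gives $C_r(\mu)\le\frac12\sum_{j<k}\delta_j/\Delta_{j,k}^2$. Each term of (1) therefore shrinks by a factor of at least $12\mu_1/\delta_j$. This factor always exceeds $12$, and it exceeds $12(K-1)$ for equally spaced means. The network enters only through $KD$, which is at most $\sqrt{NKT}$ once $T\ge NK$. We have not optimized the numerical constants in (b)–(d).

### 5.3 Lower Bounds

Fix $r$. A policy is *consistent* if $R(T)=o(T^\alpha)$ for every $\alpha>0$, every generic Bernoulli instance (with the arms in any order), and every admissible oblivious $r$-walk.

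**Theorem 2.** *The following hold on every graph, even for centralized policies.*

*(a) For every generic Bernoulli instance, there is an admissible oblivious $r$-walk on which every consistent policy satisfies*
$$\limsup_{T\to\infty}R(T)/\log T\ge C_r(\mu).$$

*(b) Let $K\ge2N$ and $T\ge(K/N)\log(eK/N)$. For an absolute constant $c>0$, every policy has*
$$R(T)\ge c\sqrt{NKT\log(eK/N)}$$
*on some Bernoulli instance and admissible adaptive $N$-walk. It also has $R(T)\ge c\sqrt{NKT}$ on some Bernoulli instance and admissible oblivious $N$-walk.*

**Remark 4.** The default algorithm is thus both asymptotically optimal and minimax optimal in order against adaptive walks. Optimality refers to the worst walk. A particular walk, such as permanent full access, may allow a smaller constant.

### 5.4 Communication Analysis

**Theorem 3.**

*(a) On every instance and adaptive walk, the expected number of broadcasts of `WA-KL-UCB` in $T$ rounds is at most $9N^2K\,|\{\ell:m_\ell\le T\}|$. Each broadcast has $O(\log N)$ bits and crosses $N-1$ edges.*

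*(b) Let $N=2$ and $K=3$. Suppose a decentralized policy satisfies $\limsup_T R(T)/\log T\le C_2(\mu)$ for all generic Bernoulli instances and admissible oblivious $2$-walks. Then, for some such instance and walk, almost surely infinitely many rounds contain a message or a collision.*

**Remark 5.** The default schedule uses $O(N^2K\log T)$ broadcasts. For any nondecreasing unbounded $f\ge1$, a schedule with $f(m_\ell)\ge\ell+1$ uses at most $9N^2Kf(T)$ in expectation, and Theorem 1(a) still applies. Part (b) shows that the finite communication achieved by Wang et al. (2020) under full access is in general impossible for walking arms.

## 6 Numerical Evaluations

We evaluate the bounds on the downlink instance of Xiong and Li, where $N=6$, $K=10$ and $\mu=(0.95,0.90,\dots,0.50)$. The entries come from the formulas and involve no simulation. Ours use $c_k\le10\sum_{d<k}d^{-2}$, which follows from Pinsker's inequality.

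| Guarantee | Coefficient of $\log T$ |
|---|---|
| Xiong and Li (2023), Theorem 1 | about $42{,}500$ |
| Theorem 1(a), all admissible walks | at most $126$ |
| Theorem 1(a), all six players can be served | at most $61$ |

## 7 Conclusion

We determined the exact asymptotic constant and the minimax rates of MPMAB-WA. Decentralized players attain them without collisions, and the exact constant needs only arbitrarily slowly growing reward communication. It remains open whether the additive term $KD$ is necessary, and what is achievable when players see only part of the profile.

## Appendix: Proofs of Main Results

**Notations.** Unless stated otherwise, we draw an i.i.d. sequence for each arm in advance, and the $n$-th collision-free pull of the arm returns its $n$-th entry. Let $\bar Y_{k,n}$ be the mean of the first $n$ entries for arm $k$. Drawing one sequence per player–arm pair gives the same law of play, and we use that version for Theorem 3. The standard Lemmas 6–8 are stated in Section A.5.

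### A.1 Proof of Lemma 1

Suppose inductively that every player knows the matchings played before round $t$, and hence all past counts. Every broadcast started in a round $s\le t-D$ has reached her. Its arrival time and her distance to the sender determine $s$, and therefore the arm and the tolerance used. She can thus reconstruct all posted values at the end of round $t-D$.

The indices therefore agree, and so do the outputs of the deterministic routine `GreedyMatch`. The kept set is a maximal matchable set, so it has size $\rho_t([K])$ by Lemma 6. ∎

### A.2 Proof of Theorem 1

We first record two deterministic facts. If $n=n_k(t-D)\ge1$, then (3) gives

$$\bar Y_{k,n}\le\tilde\mu_k(t)\le\bar Y_{k,n}+\varepsilon(n).\tag{5}$$

Here $\varepsilon(n)$ is the maximum of $\frac2n\sum_in_i\tau(n_i)$ over all splittings of $n$ into at most $N$ positive integers $n_i$. For every $m$ we have $\varepsilon(n)\le2\tau(m)+2Nm/n$, so $\varepsilon(n)\to0$. Under the default schedule, $\tau(m)\le2/\sqrt{Nm}$, and Cauchy–Schwarz gives $\varepsilon(n)\le4/\sqrt n$.

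Next, for every real $b\ge0$,

$$|\{t:\ k\in A_t,\ n_k(t-D)\le b\}|\le b+D.\tag{6}$$

Indeed, the values of $n_k(t)$ in these rounds are distinct integers in $[1,b+D]$.

The following lemma removes the walk from the analysis.

**Lemma 2.** *For any thresholds $\theta_1,\dots,\theta_{K-1}$,*

$$\mu(A_t^*)-\mu(A_t)\le\sum_{j<K}\delta_j\Big(\sum_{h\le j}\mathbf 1\{q_h(t)<\theta_j\}+\sum_{k>j}\mathbf 1\{k\in A_t,\ q_k(t)\ge\theta_j\}\Big).$$

*Proof.* Every set $A$ satisfies $\mu(A)=\mu_K|A|+\sum_{j<K}\delta_j|A\cap[j]|$. Since $|A_t^*|\le|A_t|$, the left side is at most $\sum_j\delta_j\big(\rho_t([j])-|A_t\cap[j]|\big)$.

Fix $j$ and let $F=\{k:q_k(t)\ge\theta_j\}$. The arms of $F$ are scanned first, so $A_t\cap F$ is a maximal matchable subset of $F$. By Lemma 6, $|A_t\cap F|=\rho_t(F)$. Therefore

$$\rho_t([j])\le\rho_t(F)+|[j]\setminus F|\le|A_t\cap[j]|+|(A_t\cap F)\setminus[j]|+|[j]\setminus F|.\qquad∎$$

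We now bound how often an index is too low.

**Lemma 3.** *For any parameters, any adaptive walk, any arm $k$ and any $x>0$,*

$$\mathbb P\big(q_k(t)<\mu_k-x\big)\le\frac{44}{\lambda tx^2},\qquad\sum_{t\ge1}\mathbb P\big(q_k(t)<\mu_k-x\big)\le\frac{44}{\lambda x^2}.$$

*Proof.* Drop the subscript $k$. We may assume $x<\mu<1$, since otherwise the event has probability zero. Let $\phi(z)=(1+z)e^{-z}$. We claim that, for $M\ge2$ and $z>0$,

$$\mathbb P\big(\exists n\in[M/2,M]:\ \bar Y_n\le\mu,\ n\,\mathrm{kl}(\bar Y_n,\mu)\ge z\big)\le e\,\phi(z).\tag{7}$$

To see this, split $[M/2,M]$ into $J=\lceil z\rceil$ equal intervals $[a,b]$. Each has $a/b\ge J/(J+1)$, so by Lemma 7 it contributes at most $e^{-az/b}\le e^{1-z}$. Since $J\le1+z$, (7) follows.

Suppose $q(t)<\mu-x$, and let $n=n_k(t-D)$. Then $n\ge1$, and (4) and (5) give

$$\bar Y_n<\mu-x,\qquad n\,\mathrm{kl}(\bar Y_n,\mu-x)>g(\lambda t/n).$$

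The function $y\mapsto\mathrm{kl}(y,\mu)-\mathrm{kl}(y,\mu-x)$ is affine and decreasing. At $y=\mu-x$ it is at least $2x^2$, by Pinsker's inequality. Choosing $M\in\{2,4,8,\dots\}$ with $M/2\le n\le M$, we obtain

$$n\,\mathrm{kl}(\bar Y_n,\mu)\ge g(\lambda t/M)+Mx^2.$$

Put $\psi=\phi\circ g$. By (7) and the inequality $\phi(z+z')\le\phi(z)\phi(z')$,

$$\mathbb P\big(q(t)<\mu-x\big)\le e\sum_M\psi(\lambda t/M)\,\phi(Mx^2).$$

The function $\psi$ is decreasing and satisfies $\psi(u)\le4(1+u)^{-1}(1+\log(1+u))^{-2}$. Hence $\int_0^\infty\psi\le4$, which gives

$$\psi(\lambda t/M)\le\frac{4M}{\lambda t},\qquad\sum_{t\ge1}\psi(\lambda t/M)\le\frac{4M}\lambda.$$

Finally, $\sum_MM\phi(Mx^2)\le2\int_0^\infty\phi(ux^2)\,du=4/x^2$, and $16e<44$. ∎

For indices that are too high, let $\sigma_k(x)$ be the largest $n$ with $\bar Y_{k,n}\ge\mu_k+x$, or $0$ if there is none. Lemma 7 gives

$$\mathbb E\,\sigma_k(x)\le\sum_{a\ge1}e^{-2ax^2}\le\frac1{2x^2}.\tag{8}$$

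Let $\Lambda(x)=1+\log(1+\lambda Tx^2)$. Since $x\Lambda'(x)\le2$ and $\Lambda\ge1$, the function $\Lambda(x)/x^2$ is nonincreasing. Integration by parts gives

$$\int_{x_0}^\infty\frac{\Lambda(x)}{x^2}\,dx\le\frac{3\Lambda(x_0)}{x_0}.\tag{9}$$

**Lemma 4.** *Under the default schedule, for any adaptive walk, any arm $k$ and any $x>0$,*

$$\mathbb E\sum_{t\le T}\mathbf 1\{k\in A_t,\ q_k(t)\ge\mu_k+x\}\le D+\frac{74\Lambda(x)}{x^2}.$$

*Proof.* Let $n=n_k(t-D)\ge1$ and $y=\log(1+\lambda T/n)$, so that $g(\lambda t/n)\le4y$. By (5), Pinsker's inequality and Cauchy–Schwarz,

$$q_k(t)\le\bar Y_{k,n}+\frac{4+\sqrt{2y}}{\sqrt n}\le\bar Y_{k,n}+\sqrt{\frac{18(1+y)}n}.$$

If $n>72\Lambda(x)/x^2$, then $1+y\le\Lambda(x)$ and the last root is below $x/2$. If also $n>\sigma_k(x/2)$, then $q_k(t)<\mu_k+x$. Apply (6) with $b=72\Lambda(x)/x^2+\sigma_k(x/2)$, and then (8). ∎

**Proof of (a).** Fix $0<\eta<\min_j\delta_j/3$ and use Lemma 2 with $\theta_j=\mu_j-\eta$. The implied constants below depend on neither $T$ nor the walk. By Lemma 3, the indicators $\mathbf 1\{q_h(t)<\theta_j\}$ contribute $O(1)$ in total.

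Choose $n_0$ such that $\varepsilon(n)\le\eta$ for $n>n_0$. For $j<k$, put $I_{j,k}=\mathrm{kl}(\mu_k+2\eta,\mu_j-\eta)>0$. Let $t\le T$ and $n=n_k(t-D)$. If $n>n_0+\sigma_k(\eta)$, then $\tilde\mu_k(t)\le\mu_k+2\eta$ by (5). Hence (4) shows that

$$q_k(t)\ge\theta_j\quad\Longrightarrow\quad n\le n_0+\sigma_k(\eta)\ \text{ or }\ n\le g(T)/I_{j,k}.\tag{10}$$

Together with (6) and (8), this already gives $R(T)=O(\log T)$.

Let $T_0=\lceil\log^2T\rceil$. By the bound just proved, the first $T_0+D$ rounds cost $O(\log\log T)$. Consider the random set

$$B=\{k:\ n_k(T_0)\ge T_0/K\}.$$

The first $T_0$ rounds contain at least $rT_0$ pulls. Each arm receives at most $T_0$ of them, and the arms outside $B$ together receive fewer than $T_0$. Thus $|B|\ge r$.

For large $T$ we have $T_0/K>g(T)/I_{j,k}$ for all $j<k$. The second alternative in (10) is then impossible when $k\in B$ and $t>T_0+D$. Applying (6) and (8) to the rounds after $T_0+D$ gives

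$$R(T)\le O(\log\log T)+g(T)\max_{|B'|=r}\ \sum_{k\notin B'}\sum_{j<k}\frac{\delta_j}{I_{j,k}}.$$

Since $g(T)/\log T\to1$, letting $T\to\infty$ and then $\eta\to0$ proves (a).

**Proof of (b).** Take $\theta_j=(\mu_j+\mu_{j+1})/2$. Then $\mu_h-\theta_j\ge\Delta_{h,j+1}/2$ for $h\le j$, and $\theta_j-\mu_k\ge\Delta_{j,k}/2$ for $k>j$. Lemmas 2–4 give

$$R(T)\le176\sum_{h\le j<K}\frac{\delta_j}{\Delta_{h,j+1}^2}+296\sum_{j<k}\frac{\delta_j\Lambda(\Delta_{j,k})}{\Delta_{j,k}^2}+KD.$$

For fixed $h$, separate the term $j=h$ and compare the rest with an integral. The first sum over $j$ is at most $1/\delta_h+\int_{\delta_h}^\infty x^{-2}dx=2/\delta_h$.

For fixed $k$, separate the term $j=k-1$ and use (9) in the same way. The second sum over $j$ is at most $4\Lambda(\delta_{k-1})/\delta_{k-1}$. Since $2\cdot176+4\cdot296=1536$, (b) follows.

**Proof of (c).** The set $A_t$ maximizes the total index by Lemma 6. Hence $R(T)\le R_1+R_2$, where

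$$R_1=\mathbb E\sum_{t\le T}\sum_{k\in A_t^*}(\mu_k-q_k(t))^+,\qquad R_2=\mathbb E\sum_{t\le T}\sum_{k\in A_t}(q_k(t)-\mu_k)^+.$$

For $x_0>0$, bound each summand using $u^+\le x_0+\int_{x_0}^\infty\mathbf 1\{u>x\}\,dx$. The integrand vanishes for $x\ge1$. Lemmas 3 and 4 and (9) yield

$$R_1\le NTx_0+\frac{44K}{\lambda x_0},\qquad R_2\le NTx_0+\frac{222K\Lambda(x_0)}{x_0}+KD.\tag{11}$$

Take $\lambda=1$, $\kappa=\log(eK/N)\ge1$ and $x_0=\sqrt{K\kappa/(NT)}$. Then $\Lambda(x_0)\le\kappa+\log(2\kappa)\le2\kappa$, and (11) gives (c).

**Proof of (d).** For an oblivious walk, we can choose $A^*_t$ deterministically. The first bound of Lemma 3 gives

$$\mathbb E(\mu_k-q_k(t))^+\le\int_0^\infty\min\Big\{1,\frac{44}{\lambda tx^2}\Big\}\,dx=2\sqrt{\frac{44}{\lambda t}}.$$

With $\lambda=N/K$, it follows that $R_1\le4N\sqrt{44T/\lambda}\le27\sqrt{NKT}$. For $x_0=\sqrt{K/(NT)}$ we have $\Lambda(x_0)\le2$, so (11) gives $R_2\le445\sqrt{NKT}+KD$. ∎

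### A.3 Proof of Theorem 2

Given $J$ profiles, define a *block walk* as follows. Block $b$ starts after round $s_b$, where $s_1=0$. It has $J$ phases of $H_b=\lceil e^{b(s_b+1)}\rceil$ rounds each. Phase $j$ uses the $j$-th profile and ends at round $T_{b,j}=s_b+jH_b$, and $s_{b+1}=T_{b,J}$. As $b\to\infty$,

$$s_b=o(\log H_b),\qquad\log T_{b,j}\sim\log H_b.$$

The next lemma applies the change of measure of Lai and Robbins (1985) to one phase. Put $\mu_0=1$.

**Lemma 5.** *Fix a consistent policy, a generic Bernoulli instance, an admissible block $r$-walk, and $j<k$ with $j\le J$. Suppose that, whenever $\mu_k$ is replaced by some $x\in(\mu_j,\mu_{j-1})$, every optimal set in phase $j$ contains $k$. Then, for every $\epsilon\in(0,1)$,*

$$\mathbb P_\mu\Big(n_k(T_{b,j})\le\frac{(1-\epsilon)\log H_b}{\mathrm{kl}(\mu_k,\mu_j)}\Big)\to0\qquad(b\to\infty).$$

*Proof.* Call the event $E$ and its threshold $u$. Choose $x$ so close to $\mu_j$ that $I=\mathrm{kl}(\mu_k,x)$ satisfies $(1-\epsilon)I<(1-\epsilon/2)\,\mathrm{kl}(\mu_k,\mu_j)$. Let $\mu'$ be the modified instance.

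Under $\mu'$, each round of phase $j$ with $k\notin A_t$ costs at least a constant $\gamma>0$. By consistency,

$$\mathbb P_{\mu'}(E)\le\frac{R_{\mu'}(T_{b,j})}{\gamma(H_b-u)}\le H_b^{-1+o(1)}.$$

Let $L_n$ be the log-likelihood ratio of $\mu$ to $\mu'$ for the first $n$ rewards of arm $k$. The likelihood ratio of the history up to $T_{b,j}$ is $\exp(L_{n_k(T_{b,j})})$. Therefore

$$\mathbb P_\mu(E)\le\mathbb P_\mu\Big(\max_{n\le u}L_n>(1-\epsilon/2)\log H_b\Big)+H_b^{1-\epsilon/2}\,\mathbb P_{\mu'}(E).$$

The strong law gives $\max_{n\le u}L_n/u\to I$ almost surely under $\mu$. Both terms thus tend to zero. ∎

**Proof of (a).** Let $B$ consist of $r$ arms with the smallest values of $c_k$, so that $C_r(\mu)=\sum_{k\notin B}c_k$. Use a block walk with $J=K-1$. In phase $j$, set

$$\mathcal S_1=\{j\}\cup\{k>j:\ k\notin B\}.$$

The remaining arms include $B\setminus\{j\}$, so there are at least $r-1$ of them. Partition them among players $2,\dots,N$ with at least $r-1$ nonempty parts. This defines an admissible $r$-walk. The local sets are disjoint, so the regret is a sum of nonnegative individual regrets.

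For $k\notin B$ and $h<k$, let $p_{h,k}$ be the expected number of pulls of $k$ in phase $h$ of block $b$. Each such pull costs player 1 exactly $\Delta_{h,k}$. For $j<k$, Lemma 5 applies and gives

$$\sum_{h\le j}p_{h,k}\ge\mathbb E\,n_k(T_{b,j})-s_b\ge\frac{(1-o(1))\log H_b}{\mathrm{kl}(\mu_k,\mu_j)}.$$

Consequently,

$$R(s_{b+1})\ge\sum_{k\notin B}\sum_{h<k}\Delta_{h,k}\,p_{h,k}=\sum_{k\notin B}\sum_{j<k}\delta_j\sum_{h\le j}p_{h,k}\ge\big(C_r(\mu)-o(1)\big)\log s_{b+1}.$$

**Proof of (b).** Let $M=\lfloor K/N\rfloor\ge2$, and note that $T\ge M\log(eM)$. Give each of players $1,\dots,N-1$ a private group of $M$ arms. Give the other arms, each with mean $1/2$, to player $N$.

*Oblivious walks.* Keep this profile fixed, and draw the groups' means independently from the prior of Lemma 8. For any one group, observations from the others amount to independent randomization. The average regret is therefore at least $c'(N-1)\sqrt{MT}=\Omega(\sqrt{NKT})$. This also proves the adaptive claim when $M$ is below any fixed constant, so we may now assume that $M$ is large.

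*The adaptive walk.* Let $n=\lceil4T/M\rceil\le5T/M$. Once an arm of a group has been pulled $n$ times, it leaves the group and joins the set of player $N$ permanently. At most $T/n\le M/4$ arms leave each group in $T$ rounds. Freezing the profile after round $T$ gives an admissible $N$-walk with disjoint local sets.

Let each arm in the groups independently be *good* with probability $p=1/20$. Good arms have mean $1/2+\Delta$ and the others have mean $1/2$, where $\Delta\in(0,1/2)$ is defined by

$$(1-4\Delta^2)^{-n}=M^{1/4}.$$

Since $1-e^{-u}\ge u/2$ for $u=(\log M)/(4n)\le1$, we have

$$\Delta^2\ge\frac{\log M}{32n}\ge\frac{M\log M}{160\,T}.\tag{12}$$

*Some good arm stays.* Fix a group, and let $G$ be the event that it still contains a good arm after round $T$. Let $W_{k,s}$ be the likelihood ratio of mean $1/2$ to mean $1/2+\Delta$ for the first $s$ rewards of arm $k$. Each factor has expectation $1$ if $k$ is good and $(1-4\Delta^2)^{-1}$ otherwise. In both cases $W_{k,s}$ is a nonnegative submartingale with $\mathbb EW_{k,n}\le M^{1/4}$. Doob's inequality gives

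$$\mathbb P\Big(\max_{s\le n}W_{k,s}>\sqrt M\Big)\le M^{-1/4}.$$

By Markov's inequality, with probability at least $1-2M^{-1/4}$ this happens for at most $M/2$ arms of the group. In that case the following event $F$ occurs: at least $M/4$ arms remain in the group and satisfy $W_{k,n_k(T)}\le\sqrt M$.

The event $F$ is determined by the observed history. The policy and the walk depend on the arms' types only through that history, so the types are conditionally independent given it. Each arm counted in $F$ is good with conditional probability

$$\frac{p}{p+(1-p)W_{k,n_k(T)}}\ge\frac p{\sqrt M}.$$

For large $M$, it follows that

$$\mathbb P(G)\ge1-2M^{-1/4}-e^{-p\sqrt M/4}\ge1/2.$$

*Regret.* On $G$, the group's player could reach a good arm in every round. She pulls each arm at most $n$ times, so her expected number of pulls of good arms is at most $pMn\le T/4$. Her average regret is therefore at least $\Delta(T/2-T/4)$. Summing over the groups and using (12), the average regret is at least

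$$(N-1)\sqrt{MT\log M}/51=\Omega\big(\sqrt{NKT\log(eK/N)}\big).$$

Some instance in the support of the prior attains this average. ∎

### A.4 Proof of Theorem 3

**Proof of (a).** Fix a player and an arm with mean $\mu$. Let $Y_1,Y_2,\dots$ be her rewards from that arm, with running means $\bar Y_n$. Whether she broadcasts at count $n$ depends only on $Y_1,\dots,Y_n$.

Fix $\ell$ and write $m=m_\ell$ and $\tau=\tau(m)$, so that $m\tau^2\ge1/N$. For $n>m$,

$$\bar Y_n-\bar Y_{n-1}=\xi_n-\zeta_n,\qquad\xi_n=\frac{Y_n-\mu}n,\quad\zeta_n=\frac{\bar Y_{n-1}-\mu}n.$$

Rewards have variance at most $1/4$. Hence

$$\sum_{n>m}\mathbb E\xi_n^2\le\frac1{4m},\qquad\sum_{n>m}\mathbb E|\zeta_n|\le\sum_{n>m}\frac1{2n\sqrt{n-1}}\le\frac1{\sqrt m}.$$

Let $t_1,t_2,\dots$ be the successive counts in $[m_\ell,m_{\ell+1})$ at which she broadcasts, with $t_u=m_{\ell+1}$ if there is no $u$-th one. These are bounded stopping times.

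A broadcast leaves an error of at most $\tau/2$. Thus $t_{u+1}<m_{\ell+1}$ implies $|\bar Y_{t_{u+1}}-\bar Y_{t_u}|>\tau/2$, and so

$$\mathbf 1\{t_{u+1}<m_{\ell+1}\}\le\frac{16}{\tau^2}\Big(\sum_{t_u<n\le t_{u+1}}\xi_n\Big)^2+\frac4\tau\sum_{t_u<n\le t_{u+1}}|\zeta_n|.$$

Sum over $u$ and use the orthogonality of martingale increments. The expected number of broadcasts at counts in $[m_\ell,m_{\ell+1})$ is at most

$$1+\frac4{m\tau^2}+\frac4{\tau\sqrt m}\le1+4N+4\sqrt N\le9N.$$

Summing over the $NK$ pairs and over all $\ell$ with $m_\ell\le T$ gives the stated count.

Just before a broadcast at count $n$, the error is at most $2\tau(n)+1/n$. Since $n\tau(n)\ge1/\sqrt N$, we get $|z|\le\sqrt N+3$. The pair $(i,z)$ therefore takes $O(\log N)$ bits.

**Proof of (b).** Use a block walk with two phases. Let $\mathcal S_2=\{1,3\}$ throughout. Let $\mathcal S_1=\{2\}$ in phase 1 and $\mathcal S_1=\{1,2\}$ in phase 2. Only player 2 can pull arm 3, and she never samples arm 2.

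Fix $\mu_1=3/4$ and $\mu_3=1/4$. As $\mu_2\downarrow1/4$, we have $c_3\to\infty$ while $c_2$ stays bounded. Hence $C_2(\mu)=c_3$ for all $\mu_2$ in a nonempty open interval $\mathcal I$.

*Optimality fixes the exploration rate of player 2.* Let $\mu_2\in\mathcal I$. For $j=1,2$, put

$$Z_{b,j}=\frac{n_3(T_{b,j})}{\log H_b},\qquad y_j=\frac1{\mathrm{kl}(\mu_3,\mu_j)}.$$

The policy is consistent, and Lemma 5 applies with $k=3$ and $j=1,2$. Thus $\mathbb E(y_j-Z_{b,j})^+\to0$.

A round in which arm 3 is pulled costs at least $\delta_1+\delta_2$ in phase 1 and at least $\delta_2$ in phase 2. Therefore

$$\delta_1\mathbb EZ_{b,1}+\delta_2\mathbb EZ_{b,2}\le\frac{R(T_{b,2})}{\log H_b}+o(1)\le\delta_1y_1+\delta_2y_2+o(1).$$

It follows that $\limsup_b\mathbb EZ_{b,2}\le y_2$, and hence

$$\mathbb E|Z_{b,2}-y_2|=\mathbb E(Z_{b,2}-y_2)+2\,\mathbb E(y_2-Z_{b,2})^+\to0.\tag{13}$$

Note that $y_2$ is an injective function of $\mu_2\in\mathcal I$.

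*Finite interaction permits only countably many rates.* Let $\omega$ consist of the random seeds and all player–arm reward sequences except those of arm 2. Its law does not depend on $\mu_2$.

For a word $w\in\{0,1\}^s$, define $Z_b^w(\omega)$ by the following simulation. Run both players for $s$ rounds, using $w$ as the start of player 1's sequence for arm 2, and deliver the messages sent in those rounds. Then continue player 2 alone, with no further messages or collisions. Let $Z^w_b$ be her number of pulls of arm 3 up to $T_{b,2}$, divided by $\log H_b$. The law of $Z_b^w$ does not depend on $\mu_2$.

Call $\mu_2\in\mathcal I$ *quiet* if, with positive probability, only finitely many rounds contain a message or a collision. For a quiet $\mu_2$, there are a word $w$ and an integer $d\ge1$ such that the following event has probability at least $1/d$: player 1's sequence for arm 2 starts with $w$, and no message is sent and no collision occurs after round $|w|$. On this event, $Z_{b,2}=Z_b^w$ for all $b$. By (13),

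$$\liminf_{b\to\infty}\mathbb P\big(|Z_b^w-y_2|<\epsilon\big)\ge1/d\qquad\text{for every }\epsilon>0.$$

For a fixed pair $(w,d)$, at most $d$ numbers $y_2$ have this property, since $d+1$ of them would have disjoint neighborhoods. There are countably many pairs $(w,d)$, so only countably many $\mu_2$ are quiet. Any other $\mu_2\in\mathcal I$ proves the claim. ∎

### A.5 Auxiliary Lemmas

**Lemma 6** (Edmonds and Fulkerson 1965; Edmonds 1971). *The matchable sets of a profile are the independent sets of a matroid. In particular, all maximal matchable subsets of $F$ have size $\rho_t(F)$. For nonnegative weights, the greedy scan returns a matchable set of maximum weight.*

**Lemma 7** (maximal Chernoff–Hoeffding bound). *Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. For $a,u,x>0$,*

$$\mathbb P\big(\exists n\ge a:\ \bar Y_n\le\mu,\ \mathrm{kl}(\bar Y_n,\mu)\ge u\big)\le e^{-au},\qquad\mathbb P\big(\exists n\ge a:\ \bar Y_n\ge\mu+x\big)\le e^{-2ax^2}.$$

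*Proof.* For the first bound, we may assume that $0<\mu<1$ and that $\mathrm{kl}(y,\mu)=u$ for some $y\in[0,\mu)$. Otherwise the event is null. The product

$$\prod_{s\le n}\Big(Y_s\frac y\mu+(1-Y_s)\frac{1-y}{1-\mu}\Big)$$

is a nonnegative martingale with mean one. By the weighted AM–GM inequality, it is at least $e^{nu}$ whenever $\bar Y_n\le y$. Ville's inequality gives the first bound. The second follows by applying the first to $1-Y_s$ and using Pinsker's inequality. ∎

**Lemma 8** (Auer et al. 2002, Theorem 5.1 and its proof). *There is an absolute constant $c'>0$ with the following property. For all $T\ge M\ge2$, some finitely supported prior on $M$-armed Bernoulli instances forces every randomized single-player policy to have average regret at least $c'\sqrt{MT}$.*
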